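\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[left=2.75cm,right=2.65cm,top=2.8cm,bottom=2.6cm]{geometry}
\usepackage{amsmath,amssymb,array,booktabs,enumitem,microtype,indentfirst}
\makeatletter
\renewcommand\section{\@startsection{section}{1}{\z@}{-3.5ex \@plus -1ex \@minus -.2ex}{2.3ex \@plus .2ex}{\centering\normalfont\Large\bfseries}}
\makeatother
\newcommand{\Lw}{L_{\omega_1\omega}}
\newcommand{\dm}{\mathbin{\dot-}}
\newcommand{\wit}{\mathrm{wit}}
\newcommand{\head}[1]{\par\medskip\textbf{#1}}
\newcommand{\done}{\hfill\(\square\)\par\medskip}
\begin{document}
\begin{center}\LARGE\bfseries Preorder-Preserving Liftings Definable in $\Lw$\\ Are Iterated Common Tests\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} A preference lifting turns a relation between possible worlds into a relation between sets of worlds, and it is expected to turn preorders into preorders. Chang gave a sufficient condition for this, the common-test form, and noted that it is not necessary. This paper proves that the missing operation is the $\forall\exists$ (AE) lifting. A lifting definable in the infinitary logic $\Lw$, in particular a first-order lifting, preserves preorders if and only if it is equivalent to an expression built from common tests by countable conjunction, universal quantification and AE steps, with variables ranging over finite strings. For first-order liftings we also obtain a finite normal form, which uses graded tests and is correct up to an arbitrarily small error. In this finite form the error cannot always be made zero, and no fixed depth serves all liftings. Finally, a preorder-preserving first-order lifting can be approximated without AE steps if and only if it has a countable Borel multi-utility representation on every countable preorder.

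\noindent\textbf{Keywords:} preference lifting; common test; preservation theorem; infinitary logic; multi-utility

\section{Introduction}

\subsection{Overview}

Preference logic starts from a preorder $\le$ on possible worlds, while the things an agent compares are propositions, that is, sets of worlds. A preference lifting is a sentence $\theta(A,B)$ that says when $B$ is at least as good as $A$. A basic requirement is that $\theta$ be reflexive and transitive whenever $\le$ is a preorder. Chang~\cite{chang} showed that this requirement is undecidable for first-order liftings, and isolated one syntactic reason why it can hold. A lifting has \emph{common-test form} if it can be written as
\[
\bigwedge_{i=1}^{k}\forall\bar z_i\,\bigl(\eta_i(A,\bar z_i)\to\eta_i(B,\bar z_i)\bigr).\tag{CT}
\]
Such a lifting inherits reflexivity and transitivity from implication. This raises the question of what other reasons there can be for a lifting to preserve preorders.

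An example suggests the answer. For nonempty sets, let $AE(A,B)$ say that every world of $A$ lies below some world of $B$. Let $AE^*(A,B)$ say that every world of $B$ lies above some world of $A$. Their conjunction is the Egli--Milner comparison, which has form (CT). Now take an agent who accepts this comparison, and who also accepts $B$ whenever a single world of $B$ lies above all of $A$, a condition written $EA(A,B)$. Her lifting is
\[
\theta_0=(AE\wedge AE^*)\vee EA.
\]
A footnote in~\cite{chang} states that $\theta_0$ preserves preorders but has no form (CT). However, call $A$ itself and the singletons $\{a\}\subseteq A$ the \emph{aspects} of $A$. Then $\theta_0(A,B)$ holds exactly when every aspect of $A$ is Egli--Milner below some aspect of $B$. So $\theta_0$ is the AE lifting of a common test.

We prove that this example is typical once the construction is iterated. The results are as follows.
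\begin{enumerate}[label=(\arabic*)]
\item A sentence of $\Lw$ preserves preorders if and only if it is equivalent to an \emph{iterated common test}. These are generated from common tests by countable conjunction, universal quantification and AE steps, with variables for finite strings of worlds and numbers (Theorem 3.5).
\item A first-order lifting preserves preorders if and only if it is a uniform limit of finite expressions of the same kind, with tests graded in $[0,1]$. The same limits characterize the first-order graded liftings that are distances (Theorem 3.6).
\item A preorder-preserving first-order lifting is such a limit without AE steps if and only if it has a countable Borel multi-utility representation on every countable preorder (Theorem 4.1).
\item In (2), the limit cannot be replaced by a single finite expression, and no fixed depth serves all liftings (Theorems 4.3 and 4.4).
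\end{enumerate}
In (1)--(3), the class of preorders may be replaced by any first-order axiomatizable class of frames in a finite relational signature.

Section 2 defines iterated common tests and shows that they preserve preorders. Section 3 proves the converse and its first-order version. Section 4 determines what can be done without AE steps and establishes the two limitations in (4).

\subsection{Related Work}

Particular liftings and their axioms are surveyed in~\cite{liu,bbp,vb24}. General classifications are known under additional invariance assumptions. Transitive quantifiers on sets without further structure are studied in~\cite{vb84,west}. In coalgebra, lax extensions and distance liftings of functors are represented by predicate liftings~\cite{ws,gon}, which play the role of tests. As Chang observes, functorial assumptions already exclude the Fishburn lifting. We assume only definability. A characterization up to uniform approximation, as in (2), has a precedent in the van Benthem theorem for fuzzy modal logic~\cite{wspk}.

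The closest results come from descriptive set theory. Louveau and Rosendal~\cite{lr} reduced every analytic preorder on a Polish space to a comparison of trees. Rosendal~\cite{ros} showed that the transfinite iterates of the AE lifting are cofinal among Borel preorders. For the single frame $(\mathbb N,<)$, Theorems 3.4 and 3.5 are versions of these results, and we claim nothing new in that case. Their reductions depend on an enumeration of the universe, so they do not give a sentence that works on a class of frames. Our construction is invariant under isomorphism, and it has a finite first-order version. We take from~\cite{lr} the idea of testing for chains of bounded length while accumulating bounds on witnesses.

Several other tools are borrowed. Ordinal approximations to infinite games go back to Vaught~\cite{vaught}, and Makkai~\cite{makkai} used them to describe the sentences preserved under a given relation. Our finite certificates are a variant of Hintikka sets and of Kripke's notion of fulfillability~\cite{putnam}. Theorem 4.1 combines Craig interpolation with Urysohn's dyadic construction and a standard use of Pettis' theorem. The relation in Theorem 4.3 is the binary coding of the solenoid, a finitely presented system in the sense of Fried~\cite{fried}. Table 1.1 lists the normal forms that we obtain.

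\begin{center}\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.43\textwidth}>{\raggedright\arraybackslash}p{0.39\textwidth}l@{}}
\toprule
Preorder-preserving liftings & Normal form & Theorem\\
\midrule
Existential second-order, on countable frames & Infinite comparison game & 3.4\\
Definable in $\Lw$ & Iterated common test & 3.5\\
First-order & Uniform limit of graded tests & 3.6\\
First-order, with a countable Borel multi-utility on every countable frame & Uniform limit of graded tests without AE steps & 4.1\\
\bottomrule
\end{tabular}

\medskip\small Table 1.1: Normal Forms for Preorder-Preserving Liftings
\end{center}

\section{Syntax and Semantics}

Fix a finite relational signature. A \emph{frame} is a structure $M$ for this signature, with a nonempty set $W$ of worlds. The logic $\Lw$ extends first-order logic with equality by countable conjunctions and disjunctions. A \emph{lifting} is a sentence $\theta(A,B)$ with two additional unary predicates. Throughout, $T$ is a countable set of $\Lw$ sentences about frames. The main example is the theory of preorders in the signature $\{\le\}$.

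\subsection{Syntax}

In (CT), a test is selected by an index and a tuple of worlds. We treat these as the value of one variable.

\head{Definition 2.1:} A \emph{string} is a finite sequence from the disjoint union $W\sqcup\mathbb N$. Its \emph{shape} is obtained by replacing each world by a blank. Each string variable ranges over the strings with shapes in a specified nonempty set, and is \emph{bounded} if that set is finite. A formula with string variables is a family of ordinary formulas, one for each choice of shapes, whose free variables fill the blanks. A \emph{test} $\eta(X,\ldots)$ is such a family of first-order formulas with one set variable $X$.

\medskip
A string quantifier abbreviates a countable conjunction or disjunction over shapes, followed by ordinary quantifiers. It therefore stays within $\Lw$, and within first-order logic if the variable is bounded.

\head{Definition 2.2 (Iterated Common Tests):} String variables are either shared, written $z$ or $u$, or come in pairs $x,y$ with the same range. Consider the grammar
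\[
\Sigma::=\eta(A,\bar x,\bar z)\to\eta(B,\bar y,\bar z)\ \Big|\ \bigwedge_n\Sigma_n\ \Big|\ \forall z\,\Sigma\ \Big|\ \forall x\,\exists y\,\Sigma .
\]
Here $\eta$ is a test, $\bar y$ consists of the partners of $\bar x$, and conjunctions are countable with finitely many free variables in all. The last operation is an \emph{AE step}. An \emph{iterated common test} is an expression without free string variables. It is \emph{finite} if its conjunctions are finite and its variables are bounded.

\medskip
Thus (CT) describes the finite iterated common tests without AE steps.

\head{Definition 2.3 (Graded Tests):} A \emph{graded formula} takes finitely many values in $[0,1]$, each under a first-order condition. A \emph{graded lifting} is a graded sentence $d(A,B)$. Write $r\dm s=\max(0,r-s)$. A \emph{graded test} is an expression without free string variables in the grammar
\[
D::=\eta(A,\bar x,\bar z)\dm\eta(B,\bar y,\bar z)\ \Big|\ \max(D,D)\ \Big|\ \max_z D\ \Big|\ \max_x\min_y D,
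\]
where $\eta$ is a graded formula with one set variable and all string variables are bounded. The last operation is again called an AE step.

\subsection{Semantics}

\textbf{Definition 2.4:} A lifting is \emph{preorder-preserving over $T$} if it defines a preorder on $P(W)$ in every model of $T$. A \emph{distance} is a nonnegative function with $d(A,A)=0$ and $d(A,C)\le d(A,B)+d(B,C)$. Symmetry is not required. For a lifting $\theta$, let $d_\theta(A,B)$ be $0$ if $\theta(A,B)$ holds and $1$ otherwise.

\medskip
So $\theta$ defines a preorder exactly when $d_\theta$ is a distance. Chang compares nonempty sets only. That case is covered by making $\varnothing$ comparable with itself alone. Chang's definition also treats reflexive frames and transitive frames separately. As in the proofs in~\cite{chang}, our main example consists of the frames that are both.

\head{Proposition 2.5 (Soundness):} On every frame, an iterated common test defines a preorder and a graded test defines a distance.

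\head{Proof:} We show by induction that, for fixed values of the shared variables, each expression defines a preorder, respectively a distance, on the tuples $(A,\bar x)$. This holds for the basic expressions, and it is preserved by intersections and maxima. In an AE step, reflexivity follows by taking $y=x$. For transitivity, answer $x$ using the first comparison, and then answer the result using the second. In the graded case, choose optimal answers and add the two values. Optimal answers exist because there are finitely many values. \done

\section{Preservation of Preorders}

The difficulty in the converse is that a test sees only one of the two sets. Our tests will say that the set under examination can be reached from a given finite set by a short chain of steps, each supported by finite evidence. The AE steps allow evidence for one more step to be added.

\subsection{Finite Certificates}

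Let $\alpha(X,Y)$ be an \emph{existential second-order} sentence, by which we mean an $\Lw$ sentence preceded by existential quantifiers over countably many auxiliary relations, possibly none. Put its $\Lw$ part in negation normal form and list the subformulas as $\varphi_1,\varphi_2,\ldots$, with $\varphi_1$ the whole part.

An \emph{instance} is a subformula with worlds assigned to its finitely many free variables. The \emph{components} of a conjunction or disjunction are its conjuncts or disjuncts, indexed by numbers. The components of a quantified instance are its instantiations, indexed by worlds.

\head{Definition 3.1:} Let $P_1\subseteq\cdots\subseteq P_m$ and $S_1,\ldots,S_m$ be finite subsets of $W\sqcup\mathbb N$, where $m\ge1$. An instance of $\varphi_n$ is \emph{visible} if its worlds lie in $P_t$ for some $t$ with $n\le t\le m$. The least such $t$ is its \emph{stage}. A \emph{certificate} of $\alpha(U,V)$ over $(\bar P,\bar S)$ is a set $H$ of visible instances, together with a function $w$ on its disjunctive and existential members, such that:
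\begin{enumerate}[label=(\roman*),nosep]
\item $\varphi_1\in H$;
\item the literals in $H$ with auxiliary symbols do not contradict one another, and the other literals in $H$ are true in $(M,U,V)$;
\item all visible components of a conjunctive or universal member of $H$ lie in $H$;
\item if $\delta\in H$ is disjunctive or existential and has stage $t$, then $w(\delta)$ belongs to $S_t$ and is the index of a component of $\delta$, which lies in $H$ if it is visible.
\end{enumerate}

\head{Lemma 3.2:}
\begin{enumerate}[label=(\alph*)]
\item The existence of a certificate depends only on the isomorphism type of $\bar P$, $\bar S$ and the restriction of $(M,U,V)$ to $P_m$. It is preserved when the sets $S_t$ are enlarged.
\item There are finitely many certificates over $(\bar P,\bar S)$. Each restricts to a certificate over any shorter initial segment.
\item If $\alpha(A,B)$ holds, there is a rule giving a finite set $\wit_t$ for each $P_1,\ldots,P_t$, such that $\alpha(A,B)$ has a certificate whenever $\wit_t\subseteq S_t$ for all $t$. If $\alpha$ is first-order, then $|\wit_t|$ is bounded in terms of $\alpha$ and $|P_t|$, and the numbers in $\wit_t$ are bounded in terms of $\alpha$.
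\item Let $(P_t)$ and $(S_t)$ be infinite sequences. Suppose that the set $W_\infty$ of worlds in $\bigcup_tP_t$ is nonempty and contains all worlds in $\bigcup_tS_t$. Fix finitely many sentences of the form $\alpha(X_a,X_b)$ with $a,b\le k$. Suppose that for each $m$ there are sets $U_0,\ldots,U_k$ for which all these sentences have certificates over the first $m$ terms. Then some subsets of $W_\infty$ satisfy all the sentences in the subframe on $W_\infty$. Any $U_a$ that always agrees on $P_m$ with a fixed set $A$ can be taken to be $A\cap W_\infty$ in the conclusion.
\end{enumerate}

\textbf{Proof:} Parts (a) and (b) follow from the definition, since only finitely many instances are visible.

For (c), fix auxiliary relations witnessing $\alpha(A,B)$. For each true disjunctive or existential instance $\delta$, fix the index $w(\delta)$ of a true component. Let $H$ consist of the true visible instances, and let $\wit_t$ consist of the values of $w$ at stage $t$. A first-order sentence has finitely many subformulas and finite disjunctions, which gives the bounds.

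For (d), form a tree whose nodes at level $m$ are the tuples $(U_a\cap P_m)_{a\le k}$, with the prescribed entries if any, together with certificates for all the sentences. By (b) its levels are finite, so K\"onig's lemma gives an infinite branch. Take unions along this branch. Every instance with worlds in $W_\infty$ is eventually visible, and every world selected by $w$ lies in $W_\infty$. Hence each limit set $H$ contains all components over $W_\infty$ of its conjunctive and universal members, and one such component of each disjunctive or existential member. Interpret the auxiliary relations of each sentence by the positive literals in its set $H$. By induction on formulas, every member of $H$ is true in the subframe on $W_\infty$. \done

\subsection{Representation by Iterated Common Tests}

Fix an existential second-order lifting $\theta$. A \emph{chain of length $k$} over $(\bar P,\bar S)$ is a sequence $U_0,\ldots,U_k\subseteq W\cap P_m$ in which each $\theta(U_{l-1},U_l)$ has a certificate. We allow $k=0$.

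\head{Definition 3.3 (Comparison Game):} Let $x_0,y_0$ range over single numbers, and let all other variables range over all strings. Write $P_t$ for the set of entries of $z_1,\ldots,z_t$. For $m\ge1$, the test
\[
\eta_m(X,x_0,\ldots,x_m,z_1,\ldots,z_m,u)
\]
says that some chain of length at most $x_0$ leads from the set of worlds in $u$ to $X\cap P_m$, where $S_t$ is the set of entries of $x_t$. By Lemma 3.2(a), this is a quantifier-free condition for each choice of shapes. Put
\[
C_m:=\forall u\,\bigl(\eta_m(A,\bar x,\bar z,u)\to\eta_m(B,\bar y,\bar z,u)\bigr),
\]
and let $C_0$ be $\top\to\top$. In round $0$ of the game on $(A,B)$, Spoiler chooses $x_0$ and Duplicator chooses $y_0$. In round $m\ge1$, Spoiler chooses $z_m$ and $x_m$, and Duplicator chooses $y_m$. Duplicator wins if every $C_m$ holds.

\head{Theorem 3.4:} If $\theta(A,B)$ holds in a frame, Duplicator has a winning strategy on $(A,B)$. The converse holds in every countable frame on which $\theta$ defines a preorder.

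\head{Proof:} Suppose that $\theta(A,B)$ holds. Duplicator plays $y_0=x_0+1$, and lets $y_t$ be $x_t$ followed by the set $\wit_t$ of Lemma 3.2(c). A chain that ends at $A\cap P_m$ and uses the entries of $\bar x$ is still a chain for the entries of $\bar y$. It can then be extended by the step from $A\cap P_m$ to $B\cap P_m$. So every $C_m$ holds.

Conversely, suppose that Duplicator has a winning strategy. Spoiler plays $x_0=0$ and lets the strings $z_t$ enumerate $W$. If $u$ lists $A\cap P_m$, the antecedent of $C_m$ holds by a chain of length $0$. So for each $m$ there is a chain of length at most $y_0$ from $A\cap P_m$ to $B\cap P_m$. One length occurs for infinitely many $m$, hence for all $m$ by Lemma 3.2(b). Lemma 3.2(d) gives sets $A=U_0,\ldots,U_k=B$ with $\theta(U_{l-1},U_l)$ for all $l$. Since $\theta$ defines a preorder, $\theta(A,B)$ follows. \done

Theorem 3.4 covers, for example, the lifting by injective matching listed in~\cite{chang}. For a sentence of $\Lw$, the failure of $\theta$ has certificates too. This lets us stop the game at one countable ordinal, for frames of all cardinalities.

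\head{Theorem 3.5 (Characterization):} A lifting $\theta$ of $\Lw$ is preorder-preserving over $T$ if and only if it is equivalent, on all models of $T$, to an iterated common test.

\head{Proof:} Sufficiency is Proposition 2.5. For necessity, define for countable ordinals $\beta$
\[
\Sigma_m^\beta:=C_m\wedge\bigwedge_{\gamma<\beta}\forall z_{m+1}\,\forall x_{m+1}\,\exists y_{m+1}\,\Sigma_{m+1}^\gamma,
\qquad
\Sigma^\beta:=\forall x_0\,\exists y_0\,\Sigma_0^\beta .
\]
Each $\Sigma^\beta$ is an iterated common test. By induction on $\beta$, the formula $\Sigma_m^\beta$ holds at every position reached by a winning strategy of Duplicator. So $\theta$ implies $\Sigma^\beta$ by Theorem 3.4. We now find $\beta$ for which the converse holds.

Let $\nu(X,Y)$ be $\bigwedge T\wedge\neg\theta(X,Y)$. A \emph{sample of length $m$}, in an arbitrary frame, consists of finite sets $P_1\subseteq\cdots\subseteq P_{m+1}\subseteq W\sqcup\mathbb N$, where $P_1$ contains a world, together with the subframe on the worlds of $P_{m+1}$. Certificates over a sample use $P_1,\ldots,P_m$ and $S_t=P_{t+1}$. Call the sample \emph{$j$-bad} if $m=0$, or if it has a chain $U_0,\ldots,U_k$ with $k\le j$ such that $\nu(U_0,U_k)$ has a certificate.

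By Lemma 3.2(a) and (b), the isomorphism types of $j$-bad samples form a countable forest under extension. Here isomorphisms fix the numbers. This forest has no infinite branch. Otherwise we could choose representatives extending one another and apply Lemma 3.2(d) to their union, using a single length $k$ as before. The result would be a model of $T$ in which $\theta(U_{l-1},U_l)$ holds for $1\le l\le k$ and $\theta(U_0,U_k)$ fails. This contradicts preorder preservation. Hence there is a rank function $\mathrm{rk}_j$ from $j$-bad samples to countable ordinals that strictly decreases under extension. Choose a countable $\beta$ above all values of all the functions $\mathrm{rk}_j$.

Suppose that $\Sigma^\beta(A,B)$ holds and $\theta(A,B)$ fails in a model of $T$. Let $\wit_t$ be given by Lemma 3.2(c) for the true sentence $\nu(A,B)$. Take $x_0=0$, and let $y_0=j$ make $\Sigma_0^\beta$ true. Let $P_1$ consist of one world, and put $\gamma_0=\beta$. We continue the play so that after round $m$,
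\[
(P_1,\ldots,P_{m+1})\text{ is $j$-bad},\qquad
\mathrm{rk}_j(P_1,\ldots,P_{m+1})<\gamma_m,\qquad
\Sigma_m^{\gamma_m}\text{ holds}.
\]
Given this, put $\gamma_{m+1}=\mathrm{rk}_j(P_1,\ldots,P_{m+1})$. Let $z_{m+1}$ list $P_{m+1}$, and let $x_{m+1}$ be empty. Since $\gamma_{m+1}<\gamma_m$, some $y_{m+1}$ makes $\Sigma_{m+1}^{\gamma_{m+1}}$ true. Form $P_{m+2}$ by adding to $P_{m+1}$ the entries of $y_{m+1}$ and the set $\wit_{m+1}$.

Apply $C_{m+1}$ to a string listing $A\cap P_{m+1}$. It gives a chain of length at most $j$ from $A\cap P_{m+1}$ to $B\cap P_{m+1}$. This is a chain over the extended sample, because $P_{t+1}$ contains the entries of $y_t$. Its endpoints have a certificate of $\nu$, because $P_{t+1}$ contains $\wit_t$. So the extended sample is $j$-bad, and its rank is below $\gamma_{m+1}$.

The construction yields an infinite descending sequence $\gamma_0>\gamma_1>\cdots$ of ordinals, which is impossible. Thus $\Sigma^\beta$ implies $\theta$ on all models of $T$. \done

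\subsection{First-Order Liftings}

The normal form above is infinitary even when $\theta$ is first-order, since Duplicator must always be able to pass from $x_0$ to $x_0+1$. Grading removes this need. We let the weight of a test fall to zero as $x_0$ approaches a fixed bound.

\head{Theorem 3.6 (Finite Normal Form):} Let $T$ be first-order, and let $d$ be a graded lifting. Then $d$ is a distance on every model of $T$ if and only if, for every $N\ge1$, there is a graded test $D$ such that
\[
d(A,B)\le D(A,B)\le d(A,B)+\frac1N
\]
for all sets $A,B$ in all models of $T$.

\head{Proof:} A uniform limit of distances is a distance, so sufficiency follows from Proposition 2.5. Conversely, by compactness, $d$ is a distance on all models of some finite conjunction $\tau$ of members of $T$. For each value $r$ of $d$, let $\alpha_r(X,Y)$ say that $d(X,Y)=r$, and let $\nu_r=\tau\wedge\alpha_r$. By Lemma 3.2(c), there are a number $K$ and an increasing function $b$ such that the witness sets for these sentences have at most $b(|P_t|)$ elements and contain no number above $K$. Fix $N$ and define
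\[
p_1=1,\qquad b_t=b(p_1+\cdots+p_t),\qquad p_{t+1}=(N+1)b_t .
\]

A \emph{weighted chain} is a sequence $U_0,\ldots,U_k\subseteq W\cap P_m$ with values $r_1,\ldots,r_k$ such that each $\alpha_{r_l}(U_{l-1},U_l)$ has a certificate. Its weight is $r_1+\cdots+r_k$. Call a sample of positive length \emph{bad} if it has a weighted chain with $k\le N$, and $\nu_s(U_0,U_k)$ has a certificate for some $s$ greater than the weight.

There is no infinite branch of bad samples. Indeed, one choice of $k,r_1,\ldots,r_k,s$ would serve along the whole branch, and Lemma 3.2(d) would give a model of $\tau$ on which $d$ is not a distance. Now restrict attention to samples with $|P_t|\le p_1+\cdots+p_t$ and with no number above $K$. There are finitely many isomorphism types of each length. By K\"onig's lemma, we can fix $m\ge1$ such that no such sample of length $m$ is bad.

Let $x_0,y_0$ range over $\{0,\ldots,N\}$. For $1\le t\le m$, let $z_t$ have length at most $p_t$, and let $x_t,y_t$ have length at most $Nb_t$. Let $u$ have length at most $p_1+\cdots+p_m$. These strings may contain no number above $K$. As before, $P_t$ is the set of entries of $z_1,\ldots,z_t$. Let $S_t$ consist of the first $x_0b_t$ entries of $x_t$, or of all its entries if there are fewer.

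Let $\rho(X,\bar x,\bar z,u)$ be the least weight of a weighted chain of length at most $x_0$ from the set of worlds in $u$ to $X\cap P_m$, or $\infty$ if there is none. By Lemma 3.2(a),
\[
\eta(X,\bar x,\bar z,u):=\max\Bigl(0,\ 1-\frac{x_0}{N}-\rho(X,\bar x,\bar z,u)\Bigr)
\]
is a graded formula. Define the graded test
\begin{multline*}
D(A,B):=\max_{x_0}\min_{y_0}\ \max_{z_1}\max_{x_1}\min_{y_1}\ \cdots\ \max_{z_m}\max_{x_m}\min_{y_m}\\
\max_u\bigl(\eta(A,\bar x,\bar z,u)\dm\eta(B,\bar y,\bar z,u)\bigr).
\end{multline*}
Take $A,B$ in a model of $T$, and put $s=d(A,B)$.

\emph{Upper bound.} If $x_0=N$, the value of $\eta$ at $A$ is $0$. Otherwise choose $y_0=x_0+1$. Let $y_t$ consist of the first $x_0b_t$ entries of $x_t$, followed by the set $\wit_t$ for $\alpha_s(A,B)$. This string has length at most $y_0b_t$, so all its entries are used. Every weighted chain available for $A$ extends to one available for $B$ by a step of weight $s$. Hence $\rho(B,\bar y,\bar z,u)\le\rho(A,\bar x,\bar z,u)+s$ for every $u$, and $D(A,B)\le s+1/N$.

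\emph{Lower bound.} Choose $x_0=0$, let the other $x_t$ be empty, and let $z_1$ be a single world. Let $z_{t+1}$ be $y_t$ followed by the set $\wit_t$ for $\nu_s(A,B)$. Its length is at most $p_{t+1}$. Define $P_{m+1}$ by the same rule. The resulting sample satisfies our size restrictions, so it is not bad, and $\nu_s(A,B)$ has a certificate over it. Let $u$ list $A\cap P_m$. Every weighted chain counted in $\rho(B,\bar y,\bar z,u)$ is a weighted chain over this sample, so its weight is at least $s$. Thus $\eta(B,\bar y,\bar z,u)\le1-s$, while $\eta(A,\bar x,\bar z,u)=1$. Hence $D(A,B)\ge s$. \done

\textbf{Corollary 3.7:} Let $T$ and $\theta$ be first-order. Then $\theta$ is preorder-preserving over $T$ if and only if some graded test $D$ satisfies $|D-d_\theta|<1/3$ on all models of $T$.

\head{Proof:} Necessity is Theorem 3.6 with $N=4$. Conversely, $D(A,A)=0$ gives $\theta(A,A)$. If $\theta(A,B)$ and $\theta(B,C)$ hold, then $D(A,C)<2/3$, which gives $\theta(A,C)$. \done

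\section{The Scope of Common Tests}

\subsection{Liftings without AE Steps}

For countable $W$, give $P(W)=2^W$ the product topology. A \emph{countable Borel multi-utility} for $\theta$ is a sequence of Borel functions $v_n:P(W)\to\mathbb R$ such that $\theta(A,B)$ holds exactly when $v_n(A)\le v_n(B)$ for all $n$. The functions may be chosen separately for each frame, and they need not respect its automorphisms. Let $E_0$ denote eventual agreement of binary sequences.

We use the following standard facts. A countable first-order theory with infinite models has a special model of cardinality $\beth_\omega$. Reducts of special models, and their expansions by finitely many constants, are special. Elementarily equivalent special models of the same cardinality are isomorphic~\cite[Section 5.1]{ck}. If $S$ is a nonmeager Borel subset of a Polish group, then $S^{-1}S$ contains a neighborhood of the identity (Pettis~\cite[9.9]{kechris}). A Borel equivalence relation on a Polish space has a Borel real-valued complete invariant if and only if $E_0$ is not Borel reducible to it~\cite{hkl}.

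\head{Theorem 4.1:} Let $T$ and $\theta$ be first-order, with $\theta$ preorder-preserving over $T$. The following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item On the models of $T$, $d_\theta$ is a uniform limit of graded tests without AE steps.
\item Over $T$, $\theta$ is equivalent to $\forall z\,(\varphi(A,z)\to\psi(B,z))$ for two tests $\varphi,\psi$ and a bounded variable $z$.
\item $\theta$ has a countable Borel multi-utility on every countable model of $T$.
\end{enumerate}
If $\theta$ is symmetric, these conditions hold if and only if there is no countable model of $T$ on which $E_0$ is Borel reducible to $\theta$.

\head{Proof:} Assume (a), and take an approximation with error below $1/2$. Then $\theta$ holds exactly when all the basic differences in it are below $1/2$. This is a finite conjunction of conditions
\[
\forall\bar z\,\bigl(\eta(A,\bar z)=r\to\eta(B,\bar z)>r-\tfrac12\bigr).
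\]
Recording the conjunct in the shape of $z$ gives (b).

Assume (b). For tests $\chi,\chi'$, write $\chi\ll\chi'$ if $T$ and $\theta(X,Y)$ imply $\forall z\,(\chi(X,z)\to\chi'(Y,z))$. By reflexivity, $\chi$ then implies $\chi'$. By transitivity, over $T$,
\[
\chi(X,z)\wedge\theta(X,Z)\ \vDash\ \theta(Z,Y)\to\chi'(Y,z).
\]
Craig interpolation, applied to each shape, gives a test $\chi''(Z,z)$ with $\chi\ll\chi''\ll\chi'$. Starting from $\chi_1=\varphi$ and $\chi_0=\psi$, we obtain tests $\chi_r$ for all dyadic $r\in[0,1]$, with $\chi_r\ll\chi_s$ whenever $r>s$.

For $N$ a power of $2$, let $\eta(X,z)$ be the fraction of the tests $\chi_0,\chi_{1/N},\ldots,\chi_1$ that hold. If $\theta(A,B)$ holds, then $\eta(A,z)\dm\eta(B,z)\le1/(N+1)$ for all $z$. If it fails, then for some $z$ the set $A$ passes every $\chi_r$ and $B$ passes none. This proves (a). For (c), put $v_z(X)=\sup(\{0\}\cup\{r:\chi_r(X,z)\})$. These Borel functions are monotone for $\theta$, and when $\theta(A,B)$ fails, the same $z$ gives $v_z(A)=1$ and $v_z(B)=0$.

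Next suppose that (b) fails. Let $\Gamma$ be the set of consequences of $T\cup\{\theta\}$ of the form $\forall\bar z\,(\varphi(A,\bar z)\to\psi(B,\bar z))$. By compactness, $T\cup\Gamma\cup\{\neg\theta\}$ has a model $(M,A,B)$. We take it to be finite, or special of cardinality $\beth_\omega$. For each finite tuple $\bar a$ in $M$, there is a model $(M',A',B',\bar a')$ of $\theta(A',B')$ with
\[
(M',A',\bar a')\equiv(M,A,\bar a),\qquad(M',B',\bar a')\equiv(M,B,\bar a).
\]
Otherwise compactness would give a member of $\Gamma$ that fails at $\bar a$. Choose this model of the same kind as $M$. Both equivalences are then witnessed by isomorphisms, say $f$ and $h$ from $M'$ to $M$. The automorphism $g_{\bar a}=fh^{-1}$ of $M$ fixes $\bar a$ and satisfies $\theta(A,g_{\bar a}B)$.

By an increasing union of L\"owenheim--Skolem hulls, choose a countable $M_0\subseteq M$ that is an elementary substructure of $(M,A,B,g_{\bar a})$ for every tuple $\bar a$ in $M_0$. Restrict everything to $M_0$. Then $\theta(A,B)$ fails, but every neighborhood of the identity in the Polish group $G=\mathrm{Aut}(M_0)$ contains some $g$ with $\theta(A,gB)$.

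Suppose that $(v_n)$ is a countable Borel multi-utility on $M_0$. Since $\theta(gA,gB)$ fails for every $g\in G$, the Borel sets
\[
\{g\in G:v_n(gA)>r>v_n(gB)\},\qquad n\in\mathbb N,\ r\in\mathbb Q,
\]
cover $G$. One of them, $S$, is nonmeager. By Pettis' theorem there are $s,t\in S$ with $\theta(A,s^{-1}tB)$, that is, $\theta(sA,tB)$. But $v_n(sA)>r>v_n(tB)$, a contradiction. Hence (c) fails.

Finally, an equivalence relation has a countable Borel multi-utility exactly when it has a Borel real-valued complete invariant. The last assertion therefore follows from~\cite{hkl}. \done

\textbf{Corollary 4.2:} On preorders, the lifting $\theta_0=(AE\wedge AE^*)\vee EA$ is not a uniform limit of graded tests without AE steps. In particular, it has no form (CT).

\head{Proof:} In the frame $(\mathbb Q,\le)$, let $A_r=(r-2,r)\cap\mathbb Q$ and $B_r=(r-1,r)\cap\mathbb Q$ for real $r$. Then $B_r$ is strictly better than $A_r$, and $\theta_0(B_r,A_s)$ holds for $r<s$. A countable multi-utility would assign to each $r$ an index $n$ and a rational strictly between $v_n(A_r)$ and $v_n(B_r)$. Different reals would receive different pairs, which is impossible. \done

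\subsection{Limits of the Finite Normal Form}

We now show that a first-order lifting can require either the infinitary operations of Theorem 3.5 or the error term of Theorem 3.6.

\head{Theorem 4.3 (Necessity of Approximation):} Over the theory of preorders, there is a preorder-preserving first-order lifting $\theta$ that satisfies the conditions of Theorem 4.1 but is equivalent to no finite iterated common test. Moreover, no graded test equals $d_\theta$.

\head{Proof:} The zero set of a graded test is a finite iterated common test, as one sees by replacing each graded formula by its thresholds. So the last assertion follows from the rest.

Call two binary sequences indexed by $\mathbb Z$ \emph{equivalent} if they are equal, or are the two constant sequences, or are $w0111\ldots$ and $w1000\ldots$ with a common left-infinite part $w$. This is an equivalence relation with classes of size at most two. It holds exactly when every three consecutive entries of the difference of the sequences form one of
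\[
(0,0,0),\quad\pm(0,0,1),\quad\pm(0,1,-1),\quad\pm(1,-1,-1),\quad\pm(1,1,1).
\]

For distinct minimal worlds $a,a'$ of a preorder, let $J(a,a')$ say that $a<b<c$ and $a'<c$ for some $b,c$. Let $\theta(A,B)$ say that, if $J$ is a permutation of the minimal worlds, then the characteristic functions of $A$ and $B$ satisfy the displayed rule along $J$. Unrolling each orbit into a sequence shows that $\theta$ always defines an equivalence relation. It satisfies Theorem 4.1(b), with one implication for each forbidden pair of patterns.

Let $W=\mathbb Z\times\mathbb N$, viewed as infinitely many lines. On each line, generate the preference order by placing $3n$ below $3n+1$, and both $3n+1$ and $3n+3$ below $3n+2$. The minimal worlds are the multiples of $3$, and $J$ sends $3n$ to $3n+3$. This frame is definable in the structure $M$ on $W$ that has the successor relation of each line and predicates for the residues modulo $3$. We work in $M$.

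Let $A,B$ be sets of minimal worlds with $\theta(A,B)$. Call the pair \emph{rich} if any two binary numerals of equal length, with values differing by at most $1$, are spelled by $A$ and $B$ at the same positions on infinitely many lines. Consecutive numerals have the forms $w01^t$ and $w10^t$, so they extend to equivalent sequences. Hence rich pairs exist. We may reserve one line on which $A=B$ is arbitrary. Therefore uncountably many $\theta$-classes contain a rich pair.

An \emph{object} of rank $0$ is a subset of some $W^k$. An object of rank $n+1$ is a set of objects of rank $n$. Compare objects of rank $0$ by inclusion and those of higher rank by AE, and write $\sqsubseteq$ for these preorders. A \emph{family} of rank $0$ is a map $\bar p\mapsto\{\bar z:\varphi(X,\bar z,\bar p)\}$ with $\varphi$ first-order. A family of rank $n+1$ is a map $\bar p\mapsto\{F'(\bar w):\varphi(X,\bar w,\bar p)\}$, where $F'$ is a family of rank $n$. A family is \emph{pure} if $X$ does not occur in its definition. We write $F^A$ for the family $F$ with $X=A$.

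\medskip
\emph{Claim.} For every family $F$ there are an even number $m$ and a pure family $G$ with the following property. If $(A,B)$ is rich and
\[
F^A(\bar p_0)\sqsubseteq F^B(\bar p_1)\sqsubseteq F^A(\bar p_2)\sqsubseteq\cdots\sqsubseteq F^A(\bar p_m),
\]
then some value of $G$ lies between the first and the last term.

\medskip
First let $F$ have rank $0$, with values in $P(W^k)$. By Gaifman's theorem~\cite{gaifman}, there is $r$ such that the formula defining $F$ cannot distinguish two tuples of one structure that have isomorphic $r$-neighborhoods. Put $\ell=k(2r+1)$, $m=2^{\ell+1}$ and $\bar p=\bar p_0\cdots\bar p_m$. Partition the tuples $\bar z$ by the isomorphism type of the $r$-neighborhood of $\bar p\bar z$ in $M$.

Each neighborhood is a disjoint union of maximal intervals. Within one class of the partition, the intervals that contain an entry of $\bar p$ stay fixed. The remaining intervals have length at most $\ell$, and $X$ spells a binary numeral on the minimal worlds of each. Within the class, membership in the $i$th term of the sequence depends only on this list of numerals. By richness, any two lists that differ by at most $1$ in each entry occur as the $A$-list and the $B$-list of a single tuple in the class. To see this, move the intervals to suitable distinct lines that contain no parameter.

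Consequently, if the $i$th term accepts a list, the next term accepts every list that differs from it by at most $1$ in each entry. All numerals are below $2^\ell$, so a class that meets the first term is contained in the last. The union of these classes lies between the two terms. It is defined from $\bar p$ by one of finitely many formulas without $X$. These formulas can be merged into one pure family, with the choice among them coded by equalities between extra parameters.

Now let $F$ have higher rank, with underlying family $F'$. Take $m'$ and $G'$ for $F'$ by induction. Define a family of rank $0$ by
\[
V^X(\bar p)=\{\bar q:G'(\bar q)\sqsubseteq O\text{ for some }O\in F^X(\bar p)\},
\]
and take $m''$ and $G''$ for $V$. Put $m=m'+m''$ and $G(\bar s)=\{G'(\bar q):\bar q\in G''(\bar s)\}$. Along a sequence as in the claim, the corresponding sets $V_0,\ldots,V_m$ increase. So $V_{m'}\subseteq G''(\bar s)\subseteq V_m$ for some $\bar s$. Each member of the first term starts an increasing sequence through members of the next $m'$ terms. It therefore lies below $G'(\bar q)$ for some $\bar q\in V_{m'}$. Each member of $G(\bar s)$ lies below a member of the last term, by the definition of $V_m$. This proves the claim.

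Suppose finally that $\theta$ is equivalent to a finite iterated common test. A shared variable can be replaced by an AE step together with the check $\forall z\,(x=z\to y=z)$. Moving quantifiers to the front and merging the tests gives the form
\[
\forall x_1\exists y_1\cdots\forall x_n\exists y_n\,\forall z\,\bigl(\eta(A,\bar x,z)\to\eta(B,\bar y,z)\bigr).
\]
On $M$, bounded strings can be coded by tuples of worlds, with equality patterns coding the shapes. So there is a family $F$ without parameters such that $\theta(A,B)$ holds exactly when $F^A\sqsubseteq F^B$. For a rich pair, the claim applies to $F^A\sqsubseteq F^B\sqsubseteq F^A\sqsubseteq\cdots$. It shows that $F^A$ is equivalent to a value of the pure family $G$. There are countably many such values, but uncountably many $\theta$-classes contain a rich pair. This is a contradiction. \done

\textbf{Theorem 4.4 (Necessity of Iteration):} For every $n$ there is a first-order lifting $\theta$, preorder-preserving over preorders, such that no graded test with AE steps nested at most $n$ deep approximates $d_\theta$ with error below $1/2$ on all preorders.

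\head{Proof:} Put $k=2n+1$. Consider the tree $W=\mathbb N^{\le k}$, ordered with its root on top. Let $\kappa(Z)$ be a first-order sentence that expresses on this tree the alternating condition
\[
\exists i_1\forall i_2\cdots\exists i_k\ (i_1,\ldots,i_k)\in Z.
\]
Every $\boldsymbol\Sigma^0_k$ subset of Cantor space reduces continuously to this condition, so the condition is not $\boldsymbol\Pi^0_k$. Let $\theta(A,B)$ say that either $A=B$, or $A$ contains no greatest world of the frame, $B$ contains one, and $\kappa(A\triangle B)$ holds. Two strict comparisons can never be composed, so $\theta$ defines a partial order on every frame.

Suppose that $D$ is an approximation as in the statement. On the tree, its graded formulas with parameters give countably many Borel functions on $P(W)$. They are all continuous on a dense $G_\delta$ set $Y$~\cite[8.38]{kechris}. In the condition $D<1/2$, each maximum gives a countable intersection and each minimum a countable union. Hence $\theta$ agrees on $Y\times Y$ with a $\boldsymbol\Pi^0_k$ set $E$.

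Let $Z$ contain the root. Then $\kappa(Z)$ holds exactly when $(A,A\triangle Z)\in E$ for comeager many sets $A$ that omit the root. The quantifier ``for comeager many'' preserves $\boldsymbol\Pi^0_k$~\cite[22.22]{kechris}. Since $\kappa$ does not depend on the root, it follows that $\kappa$ is $\boldsymbol\Pi^0_k$, a contradiction. \done

\section{Conclusion}

Starting from the common-test form, this paper characterizes the preorder-preserving liftings that are definable in $\Lw$. They are exactly the iterated common tests. For first-order liftings, finite graded tests give a characterization up to arbitrarily small error, and the error cannot always be removed. The first-order liftings that can be approximated without AE steps are those with a countable Borel multi-utility on every countable frame of the class.

Two questions remain. The depth produced by Theorem 3.6 may grow as the error decreases, and we do not know whether each fixed lifting can be approximated at a fixed depth. Also, the proof of Theorem 3.6 needs transitivity on infinite frames. It does not apply to first-order liftings that preserve preorders only on finite frames.

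\end{document}
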